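# Smoothed Adversarial Robustness of Linear Convolutional Neural Networks: From Exponential to Linear Loss in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Boland and Pinson proved that a maximum-margin linear Convolutional Neural Network (CNN) keeps a fraction $1/\sqrt P$ of the optimal $\ell_2$ robustness, where $P$ is the product over the layers of the number of kernel weights. This guarantee decays exponentially with depth. We show that it is tight up to a factor of 4, but only on exceptional datasets. When an arbitrary dataset in dimension $d$ is smoothed by a Gaussian perturbation of scale $\tau$, the guarantee becomes of order $\tau/(d^{1/4}\log P)$, or the optimal robustness if that is smaller. For a fixed kernel size the loss is therefore linear in the depth, and a matching construction shows that the dependence on both depth and dimension is optimal. We also prove two bounds that do not depend on depth. One of them needs no perturbation and holds at every stationary point of the margin problem.

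## 1. Introduction

A small change to an input can alter the prediction of an accurate neural network [18]. How small depends on which of the many classifiers fitting the data is selected by training, and hence on the implicit bias of the architecture [8, 9]. Linear CNNs isolate this effect, because they all represent the same functions and differ only in their bias.

Let $\epsilon^*$ be the best robustness of a linear classifier on a separable dataset, and let $\bar\epsilon$ be that of the maximum-margin linear CNN with kernel sizes $s_0,\dots,s_{L-1}$. Boland and Pinson [4, Theorem 6] proved

$$\frac{\epsilon^*}{\sqrt P}\le\bar\epsilon\le\epsilon^*,\qquad P=\prod_l s_l\ \text{ in 1D},\qquad P=\prod_l s_l^2\ \text{ in 2D}.\tag{1}$$

With $3\times3$ kernels, this allows a loss of $3^L$.

We ask whether this loss is typical, and make three contributions. (1) For arbitrary data with a small Gaussian perturbation, we replace the dependence on $\sqrt P$ by a dependence on $\log P$, for all depths and kernel sizes (Theorem 8). (2) We give depth-independent bounds. The first is polynomial, for bounded smoothed data and either 1D kernels of bounded size or full-size kernels (Theorem 10). The second holds for every separable dataset and covers the limits of gradient flow (Proposition 11). (3) We show that Theorem 8 has the optimal order, and that without perturbation the factor in (1) cannot be improved by more than a constant (Theorem 12).

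The closest earlier result is (1), which is to our knowledge the best available bound for general depths and kernel sizes. It extends one-layer estimates of Dai et al. [5] and Jagadeesan et al. [11]. Our approach follows the smoothed analysis of Spielman and Teng [16]. In particular, we borrow from Blum and Dunagan [3] and Dunagan et al. [7] the idea of controlling a margin through the Gaussian mass near the boundary of a convex set. Appendix A gives further comparisons.

## 2. Preliminary

Inputs are signals on $\mathbb Z_n^q$, with $q\in\{1,2\}$ and $n\ge2$, viewed as vectors of dimension $d=n^q$. For a dataset $D=\{(x_i,y_i)\}_{i=1}^N$ with $y_i=\pm1$, put $z_i=y_ix_i$. Norms are Euclidean unless marked otherwise, $\mathbb B$ is the closed unit ball, and $\log_+=\max(\log,0)$.

**Definition 1 (Adversarial robustness)** The margin of $\beta\in\mathbb R^d$ is $\gamma_D(\beta)=\min_i\langle\beta,z_i\rangle$. When it is positive, the robustness of $\beta$ is $\gamma_D(\beta)/\|\beta\|$, the distance from the data to the decision boundary. The optimal robustness is $\epsilon^*(D)=\max_{\beta\in\mathbb B}\gamma_D(\beta)$.

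**Definition 2 (Linear CNN)** Let $1\le s_l\le n$. The parameters $\theta$ consist of $w\in\mathbb R^d$ and real kernels $k^{(0)},\dots,k^{(L-1)}$, with $k^{(l)}$ indexed by $\{0,\dots,s_l-1\}^q$. The network computes

$$\langle\beta(\theta),x\rangle=\big\langle w,\ k^{(L-1)}\circledast(\cdots\circledast(k^{(0)}\circledast x))\big\rangle,\qquad (k\circledast x)_p=\sum_t k_t\,x_{p+t\bmod n}.$$

We write $P=\prod_l s_l^q$.

The convolution in [4] carries a constant normalizing factor, which does not affect robustness. Training is linked to the problem

$$\min_\theta\|\theta\|^2\quad\text{s.t.}\quad\langle\beta(\theta),z_i\rangle\ge1\ \text{ for all }i.\tag{2}$$

**Theorem 3 (Implicit bias, [12, 13])** *If gradient flow on $\sum_i e^{-\langle\beta(\theta),z_i\rangle}$ reaches a loss below 1, then $\theta$ converges in direction to a Karush–Kuhn–Tucker (KKT) point of (2).*

The proof of (1) concerns global minimizers of (2), and we study the same object. Let $\bar\epsilon(D)$ be the smallest robustness of a global minimizer, with $\bar\epsilon(D)=0$ if $D$ is not separable. In general, KKT points of such problems need not be minimizers [20], so we treat them separately in Proposition 11.

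**Definition 4 (Smooth dataset)** A random dataset is $\tau$-smooth if $z_i=z_i^0+u$ for all $i$, where $(z_i^0)_i$ has an arbitrary distribution and $u\sim\mathcal N(0,\tau^2I_d)$ is independent of it.

Only one random vector is required, which translates the two classes in opposite directions. Independent pixel noise is a special case. If each $x_i$ receives independent noise $\xi_i\sim\mathcal N(0,\sigma^2I_d)$, the mean of the vectors $y_i\xi_i$ is independent of their deviations from it. The noisy dataset is therefore $(\sigma/\sqrt N)$-smooth.

We use the following explicit form of a theorem of Ball [1].

**Theorem 5 (Gaussian boundary mass, Raič [15, Proposition 1.1 and Theorem 1.2])** *For a convex Borel set $C\subseteq\mathbb R^d$, $u\sim\mathcal N(0,\tau^2I_d)$ and $h>0$,*

$$\Pr\big[u\in C,\ \operatorname{dist}(u,\mathbb R^d\setminus C)\le h\big]\le(0.59\,d^{1/4}+0.21)\frac h\tau\le\frac{d^{1/4}h}{\tau}.$$

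## 3. Smoothed Robustness Bounds for Linear CNNs

We first move problem (2) to predictor space. Define

$$B=\{\beta(\theta):\|w\|\le1,\ \|k^{(l)}\|\le1\text{ for all }l\},\qquad\Gamma(D)=\max_{\beta\in B}\gamma_D(\beta).$$

The set $B$ is compact but in general not convex. A point of $B$ attaining $\Gamma(D)$ is called a *maximizer*. All proofs are in Appendix C.

**Lemma 6 (Predictor form of the implicit bias)** *We have $\mathbb B\subseteq B\subseteq\sqrt P\,\mathbb B$. For separable $D$, the predictors of the global minimizers of (2) are exactly the vectors $\beta/\Gamma(D)$ with $\beta$ a maximizer.*

Translating every $z_i$ by $u$ adds $\langle\beta,u\rangle$ to the margin of $\beta$. Hence $\Gamma$ is a convex function of $u$, whatever the shape of $B$, and every maximizer is a subgradient. The inverse robustness $\|\beta\|/\Gamma$ is thus the slope of $\log\Gamma$. But $\log\Gamma$ stays within $\frac12\log P$ of $\log\epsilon^*$, and its level sets bound convex sets, so it cannot be steep very often. The next lemma makes this precise.

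**Lemma 7 (Low robustness within a range of margins)** *Let $D$ be $\tau$-smooth and let $r,t>0$.*

*(a) Let $\kappa\ge1$ and $\lambda>1$. With probability at most $(\kappa\lambda-1)d^{1/4}r/\tau$, we have $t\le\Gamma(D)<\lambda t$ and some $\beta\in B$ with $\gamma_D(\beta)\ge\Gamma(D)/\kappa$ has robustness below $r$.*

*(b) For $t'\ge t$,*

$$\Pr\big[\bar\epsilon(D)<r,\ t\le\Gamma(D)\le t'\big]\le\frac{d^{1/4}r}{\tau}\log\frac{t'}t .$$

Lemmas 6 and 7 give our main result.

**Theorem 8 (Smoothed robustness of a linear CNN)** *For every depth, all kernel sizes, every $\tau$-smooth dataset and all $r,\rho>0$,*

$$\Pr\big[\epsilon^*(D)\ge\rho,\ \bar\epsilon(D)<r\big]\le\frac{d^{1/4}r}{\tau}\,\log_+\frac{r\sqrt P}{\rho}.\tag{3}$$

*In particular,*

$$\Pr[\epsilon^*(D)<r]\ \le\ \Pr[\bar\epsilon(D)<r]\ \le\ \Pr[\epsilon^*(D)<r]+\frac{d^{1/4}r\log P}{2\tau}.\tag{4}$$

*Moreover, let $\kappa\ge1$. With probability at most $2\kappa\,(d^{1/4}r/\tau)\log_2(2\kappa\sqrt P)$, we have $\epsilon^*(D)\ge r$ and some $\beta\in B$ with $\gamma_D(\beta)\ge\Gamma(D)/\kappa$ has robustness below $r$.*

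The right side of (3) vanishes for $r\le\rho/\sqrt P$, which is the threshold in (1). It remains small until $r$ reaches the order of $\min\{\rho,\ \tau/(d^{1/4}\log P)\}$, which is exponentially larger for deep networks. The last statement shows that exact optimization is unnecessary.

**Corollary 9 (Independent pixel noise)** *Let $D_0$ be any separable dataset of $N$ points, let $P\ge2$, and let $0<\delta<1/2$. Obtain $D$ by adding independent $\mathcal N(0,\sigma^2)$ noise to every pixel, where $0<\sigma\le\epsilon^*(D_0)/\sqrt{8\log(N/\delta)}$. With probability at least $1-2\delta$,*

$$\bar\epsilon(D)\ge\frac{\delta\,\sigma}{\sqrt N\,d^{1/4}\log P}.$$

For $3\times3$ kernels, the largest allowed $\sigma$ and fixed $\delta$, the loss $3^L$ becomes $O\big(L\,d^{1/4}\sqrt{N\log(2N)}\big)$. This improves on (1) once $L$ exceeds a constant multiple of $\log(Nd)$.

For bounded inputs, even the factor $L$ can be removed in two cases.

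**Theorem 10 (A polynomial bound for all depths)** *For a 1D network, let $M=n^h$, where $h=1+\sum_s(s-1)$ and the sum runs over the distinct kernel sizes. For a 1D or 2D network with all $s_l=n$, one may take $M=d$. Then, for every $\tau$-smooth dataset and $0<r\le R$,*

$$\Pr\Big[0<\bar\epsilon(D)<r,\ \max_i\|x_i\|\le R\Big]\le\frac{2Md^{1/4}r}{\tau}\log\frac{16R}{r}.$$

For example, $M=n^s$ when all 1D kernels have size $s$.

Our last bound needs neither smoothing nor global optimality. Let $Z$ be the matrix whose rows are the $z_i$ in the real Fourier basis (Appendix B). Set

$$\chi(D)=\min_{I,J}\|Z_{IJ}^{-1}\mathbf 1\|^{-1}>0,$$

where $Z_{IJ}$ ranges over the invertible square submatrices of $Z$.

**Proposition 11 (A lower bound at every KKT point)** *Let $D$ be separable. For every depth and all kernel sizes, every KKT point of (2) has robustness at least $\chi(D)$. This applies to the limits in Theorem 3, and gives $\bar\epsilon(D)\ge\max\{\epsilon^*(D)/\sqrt P,\ \chi(D)\}$.*

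The constant $\chi(D)$ may be very small. Nevertheless, there is no fixed separable dataset on which robustness tends to zero with depth.

## 4. Tightness of the Bounds

**Theorem 12 (Matching examples)**

*(a) For every depth and all kernel sizes, there is a separable dataset of $d$ points on which every maximizer has robustness at most $4\epsilon^*(D)/\sqrt P$.*

*(b) For every $s\ge2$ there are $c,C>0$ with the following property. Suppose that all kernels have size $s$, that $n\ge C$, and that $L\ge C\log d$. For every $\tau>0$ there is a $\tau$-smooth dataset such that, with probability at least $c$, we have $\epsilon^*(D)\ge\tau$ and every maximizer has robustness at most*

$$\frac{C\tau}{d^{1/4}L}.$$

By (a), any improvement of (1) beyond a constant must depend on the data or exclude some datasets. By (b) and (3) with $\rho=\tau$, the smoothed guarantee has exact order $\tau/(d^{1/4}L)$ in this range, jointly in $d$ and $L$. The example in (b) uses many points of very large norm, as Theorem 10 allows. It uses a common shift, so it does not establish that the factor $\sqrt N$ in Corollary 9 is necessary.

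## 5. Conclusion

The exponential loss of robustness allowed by (1) occurs in the worst case, but a small perturbation of the data reduces it to a loss linear in depth. This rate is optimal for smooth datasets. The proof of Theorem 8 uses only the compactness of $B$ and the inclusions in Lemma 6, so it applies to any linear architecture with those properties. We leave open whether a polynomial smoothed bound holds for the KKT point that gradient descent reaches, and whether Theorem 10 extends to small 2D kernels.

## Appendix A. Additional related work

**Implicit bias and robustness.** The Fourier description of linear CNNs goes back to Gunasekar et al. [10] and underlies [4, 5, 11]. Faghri et al. [8] used it to show that one full-size convolutional layer gives optimal robustness in the Fourier $\ell_\infty$ norm. For nonlinear models, Frei et al. [9] exhibit non-robust KKT points of ReLU networks, and Daniely and Mehalel [6] find small adversarial perturbations for CNNs with random weights.

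**Smoothed analysis and convex geometry.** The results of [3, 7] bound condition numbers of perturbed linear programs. In our setting these correspond to $\epsilon^*$, the robustness of the best separator. We need the robustness of the separator chosen by a non-convex regularizer, and obtain it by applying the boundary estimate to all sublevel sets of $\Gamma$. The random directions in Theorem 12(b) are adapted from Nazarov's polytopes of large Gaussian perimeter [14].

**Weighted least squares.** Weighted minimum-norm solutions are bounded uniformly over diagonal weights, a fact due to Dikin, Stewart [17] and Todd [19]. Proposition 11 applies this fact, through the determinant identity of Ben-Tal and Teboulle [2].

## Appendix B. Additional Lemmas

Let $\omega_0=0,\omega_1,\dots,\omega_{d-1}$ be the frequencies in $\frac{2\pi}n\mathbb Z^q\cap(-\pi,\pi]^q$. They index the orthonormal real Fourier basis $(e_j)$, in which two distinct opposite frequencies (modulo $2\pi$) index a cosine and a sine. From now on, all coordinates refer to this basis. Write

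$$\hat k(\omega)=\sum_tk_te^{-\mathrm i\langle\omega,t\rangle},\qquad a_j=\prod_l|\hat k^{(l)}(\omega_j)|.$$

Let $\mathcal A$ be the compact set of vectors $a$ arising from kernels of norm at most 1.

**Lemma 13 (Fourier form of $B$)** *We have $B=\{a\odot v:a\in\mathcal A,\ v\in\mathbb B\}$, where $\odot$ is the coordinatewise product. Moreover, for $\beta\in B$:*

*(a) if $|\beta'_j|\le|\beta_j|$ for all $j$, then $\beta'\in B$;*

*(b) every nonempty set $W$ of coordinates satisfies $\min_{j\in W}|\beta_j|\le|W|^{-1/2}(d/|W|)^{L/2}$.*

For a nonempty set $S$ of coordinates, define $\psi(S)=\max_{a\in\mathcal A}\min_{j\in S}a_j$. Identity kernels show that $\psi(S)\ge1$.

**Lemma 14 (Location of the margin)** *If $D$ is separable and $\max_i\|x_i\|\le R$, then some nonempty $S$ satisfies*

$$\tfrac12\bar\epsilon(D)\,\psi(S)\le\Gamma(D)\le2R\,\psi(S).$$

**Lemma 15 (Number of levels)** *In the cases of Theorem 10, $\psi$ takes at most $M$ values.*

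## Appendix C. Proofs of the Lemmas and Theorems

### C.1. Proof of Lemma 13

Let $A$ be the product of the convolution matrices, so that $\beta(\theta)=A^\top w$. By the convolution theorem, $A^\top A=\operatorname{diag}(a_j^2)$ in the real Fourier basis. The polar decomposition gives $A^\top\mathbb B=\operatorname{diag}(a)\mathbb B$. This proves the formula for $B$, and (a) follows by shrinking the coordinates of $v$.

For (b), Parseval's identity gives $\sum_j|\hat k^{(l)}(\omega_j)|^2\le d$. By the AM–GM inequality, the geometric mean over $W$ of $|\hat k^{(l)}(\omega_j)|^2$ is at most $d/|W|$, and that of $v_j^2$ is at most $1/|W|$. Multiplying these bounds controls the geometric mean of $\beta_j^2$, and hence its minimum. □

### C.2. Proof of Lemma 6

Identity kernels give $\mathbb B\subseteq B$. By Cauchy–Schwarz, $|\hat k^{(l)}|\le s_l^{q/2}$, so $B\subseteq\sqrt P\,\mathbb B$.

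Let $\theta$ be feasible for (2), and let $\Pi$ be the product of its $L+1$ layer norms. The vector $\beta(\theta)/\Pi$ lies in $B$ and has margin at least $1/\Pi$, so $\Pi\ge1/\Gamma$. By AM–GM,

$$\|\theta\|^2\ge(L+1)\Pi^{2/(L+1)}\ge(L+1)\Gamma^{-2/(L+1)}.$$

Given a maximizer $\beta$, multiply each of its layers by $\Gamma^{-1/(L+1)}$. The result is feasible, has predictor $\beta/\Gamma$, and attains the lower bound. Consequently every global minimizer has $\Pi=1/\Gamma$, and then $\Gamma\beta(\theta)$ is a maximizer. □

### C.3. Proof of Lemma 7

Condition on $(z_i^0)_i$. Then $\Gamma(D)=G(u)$, where

$$G(u)=\max_{\beta\in B}\Big[\min_i\langle\beta,z_i^0\rangle+\langle\beta,u\rangle\Big].$$

The function $G$ is finite and convex, so $C=\{G<\lambda t\}$ is open and convex. The events below are semialgebraic, hence measurable.

Suppose that the event in (a) occurs, with witness $\beta$. Then $u\in C$, $\gamma_D(\beta)\ge t/\kappa$, and $\|\beta\|>\gamma_D(\beta)/r$. With $h=(\kappa\lambda-1)r$,

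$$G\Big(u+h\frac{\beta}{\|\beta\|}\Big)\ge\gamma_D(\beta)+h\|\beta\|\ge\gamma_D(\beta)\Big(1+\frac hr\Big)\ge\lambda t.$$

Thus $u$ is within distance $h$ of the complement of $C$, and Theorem 5 proves (a).

For (b), fix $t''>t'$ and split $[t,t'')$ into $p$ intervals whose endpoints have ratio $\lambda=(t''/t)^{1/p}$. Part (a) with $\kappa=1$ bounds the probability by

$$\frac{d^{1/4}r}{\tau}\;p\,\big((t''/t)^{1/p}-1\big).$$

Let $p\to\infty$, and then $t''\downarrow t'$. □

### C.4. Proof of Theorem 8 and Corollary 9

On the event in (3), some maximizer $\beta$ has robustness below $r$. By Lemma 6,

$$\rho\le\epsilon^*(D)\le\Gamma(D)<r\|\beta\|\le r\sqrt P.$$

If $r\sqrt P\le\rho$, the event is empty. Otherwise, apply Lemma 7(b) with $t=\rho$ and $t'=r\sqrt P$. This proves (3). Taking $\rho=r$ and using $\bar\epsilon\le\epsilon^*$ gives (4).

On the event in the last statement, $r\le\Gamma(D)\le\kappa\gamma_D(\beta)<\kappa r\sqrt P$. Cover this range by $\lceil\log_2(\kappa\sqrt P)\rceil$ intervals $[t,2t)$, and apply Lemma 7(a) with $\lambda=2$ to each.

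For the corollary, let $\beta^*$ be an optimal unit vector for $D_0$, and put $\rho=\epsilon^*(D_0)/2$. The noise lowers some $\langle\beta^*,z_i\rangle$ by more than $\rho$ with probability at most $Ne^{-\rho^2/(2\sigma^2)}\le\delta$. Outside this event, $\epsilon^*(D)\ge\rho$. The claimed lower bound $r$ satisfies $r\le\sigma/(2\log2)\le\sigma\le\rho$. Hence (4), with $\tau=\sigma/\sqrt N$, gives $\Pr[\bar\epsilon(D)<r]\le\delta+\delta/2$. □

### C.5. Proof of Lemma 14

Let $\beta=a\odot v$ be a maximizer with robustness $\bar\epsilon$. Put $S=\{j:a_j\ge\Gamma/(2R)\}$, and let $\beta_S$ be $\beta$ with its other coordinates set to zero. Then $\|\beta-\beta_S\|\le\Gamma/(2R)$, so $\gamma_D(\beta_S)\ge\Gamma/2$. In particular $S$ is nonempty, and $\psi(S)\ge\Gamma/(2R)$ by definition.

By Lemma 13, $B$ contains every vector supported on $S$ with norm at most $\psi(S)$. One such vector is $\psi(S)\beta_S/\|\beta\|$. Therefore

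$$\Gamma\ge\frac{\psi(S)\,\Gamma}{2\|\beta\|}=\tfrac12\psi(S)\,\bar\epsilon.\qquad\square$$

### C.6. Proof of Lemma 15

Consider the 1D case. In the definition of $\psi$ we may take all kernels of norm 1. By the Fejér–Riesz theorem, the functions $|\hat k|^2$ with $k\in\mathbb R^s$ and $\|k\|=1$ are exactly the nonnegative functions of the form $1+\sum_{t=1}^{s-1}c_t\cos t\omega$. They form a compact convex set $\mathcal K_s\subseteq\mathbb R^{s-1}$.

Suppose that $L_s$ layers have size $s$. By AM–GM, replacing each of their functions $|\hat k|^2$ by the average of these functions decreases no $a_j$. Hence

$$\psi(S)^2=\max_{(K_s)\in\prod_s\mathcal K_s}\ \min_{j\in S}\ \prod_sK_s(\omega_j)^{L_s}.$$

For $t>0$, let $C_j(t)$ be the set of $(K_s)$ for which the product at $\omega_j$ is at least $t$. The logarithm of the product is concave, so $C_j(t)$ is a convex subset of $\mathbb R^{h-1}$. By Helly's theorem, the sets $C_j(t)$, $j\in S$, have a common point whenever every subfamily of at most $h$ of them does. Thus

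$$\psi(S)=\min\{\psi(S'):S'\subseteq S,\ 1\le|S'|\le h\}.$$

There are at most $n^h$ nonempty sets of at most $h$ coordinates.

Now let all $s_l=n$, and let $\tilde S$ be the closure of $S$ under $\omega\mapsto-\omega$. Since $|\hat k|$ is even, $\psi(S)=\psi(\tilde S)$. The argument of C.1 gives $\psi(\tilde S)\le(d/|\tilde S|)^{L/2}$. Equality holds when every layer uses the real unit kernel with $\hat k=\sqrt{d/|\tilde S|}\,\mathbf 1_{\tilde S}$. So $\psi$ takes at most $d$ values. □

### C.7. Proof of Theorem 10

Put $r_p=2^{-p}r$ for $p\ge0$. Suppose that $r_p/2\le\bar\epsilon<r_p$ and $\max_i\|x_i\|\le R$. By Lemmas 14 and 15, $\Gamma$ lies in one of at most $M$ deterministic intervals $[\psi(S)r_p/4,\ 2R\psi(S)]$. Applying Lemma 7(b) to each interval and summing over $p$ bounds the probability by

$$\frac{Md^{1/4}}{\tau}\sum_{p\ge0}r_p\log\frac{8R}{r_p}=\frac{2Md^{1/4}r}{\tau}\log\frac{16R}r.\qquad\square$$

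### C.8. Proof of Proposition 11

Let $\theta$ be a KKT point, with $\beta=A^\top w$ and $K=A^\top A$ as in C.1. The matrix $K$ is diagonal and nonnegative. Call $i$ active if $\langle\beta,z_i\rangle=1$.

Stationarity in $w$ makes $w$ a linear combination of the active vectors $Az_i$. Hence $\beta\neq0$ is a combination of the active vectors $Kz_i$. Choose a set $I$ of active indices such that $(K^{1/2}z_i)_{i\in I}$ is a basis for the span of all active $K^{1/2}z_i$. Then $H=Z_IKZ_I^\top$ is invertible, and $Z_I\beta=\mathbf 1$ gives $\beta=KZ_I^\top H^{-1}\mathbf 1$.

For $v\in\mathbb R^d$, evaluate $\det\big(Z_IK(Z_I+\mathbf 1v^\top)^\top\big)$ in two ways, by the matrix determinant lemma and by the Cauchy–Binet formula. This gives

$$\det H\cdot\big(1+\langle\beta,v\rangle\big)=\sum_Jp_J\big(1+\langle Z_{IJ}^{-1}\mathbf 1,v_J\rangle\big),\qquad p_J=\det(Z_{IJ})^2\prod_{j\in J}K_{jj}\ge0,$$

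where $J$ ranges over the sets for which $Z_{IJ}$ is invertible. Comparing constant and linear terms in $v$ shows that $\beta$ is a convex combination of the vectors $Z_{IJ}^{-1}\mathbf 1$, padded with zeros. Thus $\|\beta\|\le1/\chi(D)$, while $\gamma_D(\beta)=1$. Global minimizers are KKT points [13], so the last claim follows from (1). □

### C.9. Proof of Theorem 12(a)

Take $z_j=2P^{-1/2}e_0+\sqrt d\,e_j$ for $0\le j<d$. Then

$$\gamma_D(\beta)=2P^{-1/2}\beta_0+\sqrt d\,\min_j\beta_j.$$

The unit vector $\mathbf 1/\sqrt d$ shows that $\epsilon^*\ge1$. Constant unit kernels give $\sqrt P\,e_0\in B$, so $\Gamma\ge2$.

Let $\beta$ be a maximizer. Lemma 13(b) gives $\sqrt d\min_j\beta_j\le1$, and therefore $\beta_0\ge(\Gamma-1)\sqrt P/2$. Its robustness is at most

$$\frac{\Gamma}{\beta_0}\le\frac{2\Gamma}{(\Gamma-1)\sqrt P}\le\frac4{\sqrt P}.\qquad\square$$

### C.10. Proof of Theorem 12(b)

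By scaling, assume $\tau=1$. Constants depend only on $s$, and $d$ is large. We build a family of datasets along which $\log\Gamma$ rises by order $L$ over a parameter interval of length of order $d^{-1/4}$.

**Step 1: amplified frequencies.** Let $k^\circ$ be the unit kernel with entries proportional to $\zeta^{t_1+\dots+t_q}$, where $0<\zeta<1$. Summing geometric series shows that $\hat k^\circ$ has no zeros. As $\zeta\to1$, $|\hat k^\circ(0)|^2\to s^q\ge2$. We can therefore fix $\zeta$ and $c_0>0$ such that $|\hat k^\circ|\ge c_0$ everywhere and $|\hat k^\circ|^2\ge7/4$ on a neighborhood of $0$.

Choose a set $V$ of $m$ coordinates with frequencies in that neighborhood, where $cd\le m\le d/4$. Let $W$ be its complement, and write $\beta=(\alpha,\beta_W)$ with $\alpha\in\mathbb R^V$. Fix a positive integer $C_0$ with $2^{-C_0}/c_0\le(7/4)^{-1/2}$, and put $J=C_0L$. Using $k^\circ$ in every layer, Lemma 13 and $2+\sqrt d\le d$ give

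$$d^{-1}(7/4)^{L/2}\,(\alpha,2^{-J}\mathbf 1)\in B\qquad\text{whenever }\|\alpha\|\le2.\tag{5}$$

In the other direction, Lemma 13(b) gives

$$(\alpha,t\mathbf 1)\in B\quad\Longrightarrow\quad t\le(4/3)^{L/2}.\tag{6}$$

**Step 2: random directions.** Put $\lambda=m^{1/4}$, $\eta=1/\lambda$ and $Q=\lceil\lambda e^{\lambda^2/2}\rceil$. Draw independent vectors $g_1,\dots,g_Q\sim\mathcal N(0,I_m/m)$ and $u\sim\mathcal N(0,I_d)$, and let $X_i=\langle g_i,u_V\rangle$. Let $\mathcal G$ be the event that:

1. $\|u\|_\infty<d$;
2. $3/4\le\|g_i\|^2\le4$ for all $i$, and $|\langle g_i,g_{i'}\rangle|\le1/8$ for all $i\ne i'$;
3. some index $i_*$ has $|X_{i_*}|\in[\lambda,\lambda+\eta]$, and all other indices have $|X_i|\le\lambda-5\eta$.

Condition 1 fails with probability $o(1)$. By Bernstein's inequality, condition 2 fails with probability at most $CQ^2e^{-cm}$, which is $o(1)$ because $\log Q=O(\sqrt m)$.

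By Chebyshev's inequality, $\nu^2=\|u_V\|^2/m$ satisfies $|\nu^2-1|\le2\eta^2$ with probability at least $1/2$. Given such a $u$, the $X_i$ are independent $\mathcal N(0,\nu^2)$ variables, and $x^2/\nu^2=\lambda^2+O(1)$ uniformly for $x\in[\lambda-5\eta,\lambda+\eta]$. The Gaussian density and the Mills tail bound then give

$$\Pr\big[|X_i|\in[\lambda,\lambda+\eta]\bigm|u\big]\ge c/Q,\qquad\Pr\big[|X_i|>\lambda-5\eta\bigm|u\big]\le C/Q.$$

So condition 3 has conditional probability at least $c(1-C/Q)^{Q-1}$. Hence $\Pr[\mathcal G]\ge c_1$ for a constant $c_1>0$.

Since $Q\ge m$, the $g_i$ span $\mathbb R^V$ almost surely. Thus

$$\mu(\alpha)=\min\Big\{\|p\|_1:\alpha=\sum_ip_ig_i\Big\}$$

is a polyhedral norm. On $\mathcal G$, every $\alpha$ satisfies

$$\langle\alpha,u_V\rangle\le(\lambda+\eta)\mu(\alpha),\tag{7}$$

$$\langle\alpha,u_V\rangle\ge(\lambda-2\eta)\mu(\alpha)\quad\Longrightarrow\quad\|\alpha\|\ge\mu(\alpha)/8.\tag{8}$$

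Inequality (7) follows from condition 3. For (8), normalize so that $\mu(\alpha)=\|p\|_1=1$. Condition 3 gives $\lambda-2\eta\le\lambda-5\eta+6\eta|p_{i_*}|$, so $|p_{i_*}|\ge1/2$. By condition 2,

$$2\|\alpha\|\ge|\langle\alpha,g_{i_*}\rangle|\ge\tfrac38-\tfrac1{16}\ge\tfrac14.$$

**Step 3: the datasets.** Put $\Delta=\eta/J$. For $b\in[-\eta,2\eta]$ and $\beta=(\alpha,\beta_W)$, write $t=\min_{j\in W}\beta_j$ and define

$$F_b(\beta)=\min_{0\le k\le4J}\Big\{-(\lambda-b+k\Delta)\mu(\alpha)+2^{k+1}d^2t\Big\}-d\sum_{j\in W}(\beta_j-t),$$

where $k$ is an integer. Both $-\mu(\alpha)$ and $t$ are minima of finitely many linear forms, and they occur with positive coefficients. Hence $F_b(\beta)=\min_i\langle\beta,z_i^0\rangle$ for a finite family $(z_i^0)$ that does not depend on $u$. Let $D_b$ be the dataset with $z_i=z_i^0+u$, with any labels, and write $\Gamma(b)=\Gamma(D_b)$.

Fix an outcome in $\mathcal G$. The margin of $\beta$ on $D_b$ is

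$$\min_kH_k(\alpha,t)-\sum_{j\in W}(d-u_j)(\beta_j-t),\tag{9}$$

where

$$H_k(\alpha,t)=\langle\alpha,u_V\rangle-(\lambda-b+k\Delta)\mu(\alpha)+T_kt,\qquad T_k=2^{k+1}d^2+\sum_{j\in W}u_j.$$

Condition 1 gives $T_k\ge2^kd^2$, $T_0\le3d^2$ and $T_k\le T_{k+1}\le3T_k$. The predictor $(0,\mathbf 1)$ has margin $T_0$, so $\epsilon^*(D_b)\ge1$.

Every maximizer has the form $(\alpha,t\mathbf 1)$ with $t\ge0$. Indeed, replacing $\beta_W$ by $\max(t,0)\mathbf 1$ keeps $\beta$ in $B$ by Lemma 13(a). By (9), this strictly increases the margin unless $\beta$ is unchanged.

The margin of each $\beta$ is affine in $b$, with slope $\mu(\alpha)$. Thus $\Gamma(b)$ is positive, convex and Lipschitz. At each interior point of differentiability, every maximizer satisfies $\mu(\alpha)=\Gamma'(b)$. Put $\phi=\Gamma'/\Gamma\ge0$.

**Step 4: three estimates on $\phi$.** Let $(\alpha,t\mathbf 1)$ be a maximizer at such a point, and write $\mu=\mu(\alpha)$.

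*A large slope forces low robustness.* Since $(0,t\mathbf 1)\in B$, we have $H_0(\alpha,t)\ge\Gamma\ge T_0t$. Therefore $\langle\alpha,u_V\rangle\ge(\lambda-2\eta)\mu$. When $\phi(b)>0$, (8) gives

$$\frac{\Gamma}{\|(\alpha,t\mathbf 1)\|}\le\frac{8\Gamma}{\mu}=\frac8{\phi(b)}.\tag{10}$$

*The slope is bounded.* For $k<4J$,

$$H_k(\alpha,3t)\ge H_{k+1}(\alpha,t)+\Delta\mu\ge\Gamma+\Delta\mu.$$

For $k=4J$, (7) gives $H_{4J}(\alpha,0)\le(b-3\eta)\mu\le-\Delta\mu$. Since $H_{4J}(\alpha,t)\ge\Gamma>0$, it follows that $T_{4J}t\ge\Delta\mu$. So $H_{4J}(\alpha,3t)\ge\Gamma+\Delta\mu$ as well. The point $(\alpha/3,t\mathbf 1)\in B$ therefore has margin at least $(\Gamma+\Delta\mu)/3$. This cannot exceed $\Gamma$, so

$$\phi(b)\le2/\Delta=2C_0L/\eta.\tag{11}$$

*The total increase is large.* At $b=-\eta$, (7) gives $H_0(\alpha,t)\le T_0t$ for all $\alpha$ and $t$. By (6), $\Gamma(-\eta)\le3d^2(4/3)^{L/2}$.

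At $b=2\eta$, take $\alpha_*=\operatorname{sign}(X_{i_*})g_{i_*}$, for which $\mu(\alpha_*)\le1$ and $\|\alpha_*\|\le2$. Then

$$H_k(\alpha_*,2^{-J})\ge2\eta-\eta k/J+2^{k-J}\ge\eta.$$

The last inequality is immediate for $k\le J$. For $k>J$ it follows from $2^{k-J}\ge k/J$ and $\eta\le1$. By (5), $\Gamma(2\eta)\ge\eta d^{-1}(7/4)^{L/2}$. Since $\eta\ge1/d$ and $L\ge C\log d$ with $C$ large,

$$\int_{-\eta}^{2\eta}\phi(b)\,db\ge\frac L2\log\frac{21}{16}-\log(3d^4)\ge\frac L{10}.\tag{12}$$

**Step 5: averaging.** The set where $\phi<L/(60\eta)$ contributes at most $L/20$ to (12). By (11), the set where $\phi\ge L/(60\eta)$ therefore has length at least $\eta/(40C_0)$. For $b$ in this set, (10) bounds the robustness of every maximizer by

$$\frac{480\eta}{L}\le\frac{C}{d^{1/4}L}.$$

Now draw $b$ uniformly from $[-\eta,2\eta]$, independently of $(g_i)$ and $u$. The robustness bound and $\epsilon^*(D_b)\ge1$ hold together with probability at least $c_1/(120C_0)$. By Fubini's theorem, some fixed choice of $b$ and of spanning vectors $(g_i)$ achieves this probability over $u$ alone. For that choice, $D_b$ is the required 1-smooth dataset. □
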